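# A Short Proof of the Prediction Error Theorem for Subsampled Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Introduction

Softmax regression models the probabilities of several response categories through covariates. When the dataset is very large, the model can be fitted to a weighted subsample. The main result of Yao, Zou and Wang [poster, Theorem 2], called *the source* below, is the asymptotic distribution of the resulting mean squared prediction error. It leads to optimal subsampling probabilities that do not depend on the model constraint. This note has three goals:

- to prove that theorem from one elementary inequality and the central limit theorem, without assuming the asymptotic normality established by Yao and Wang [2019];
- to recover Theorem 1 of the source, on the summation constraint;
- to check that the optimal probabilities satisfy the condition that the proof places on the sampling scheme.

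The dimensions are fixed throughout. We assume a positive definite limiting information matrix, bounded empirical third moments of the covariates, and a Lyapunov condition on the weighted scores.

Earlier work offers two routes to such a theorem.

- The usual route in optimal subsampling [Wang et al., 2018, 2022] first proves consistency on a compact parameter set. It then expands the score and deduces the rate and the normal limit.
- The shortest earlier route known to us is the convexity method of Hjort and Pollard [1993]. It replaces the consistency step by a quadratic expansion of the log-likelihood, a lemma passing from pointwise to uniform convergence, and a lemma on nearness of minimizers.

Both routes end at the estimator, so the prediction error needs a second expansion with its own remainder estimate.

The proof below expands only the fitted probabilities, with a global remainder of order $3/2$. The score is affine in these probabilities, and the prediction error is their squared distance, so one expansion handles both. Squaring the remainder produces exactly the third moment that is assumed. No consistency step, compact parameter set, expansion of the log-likelihood or uniform convergence lemma is needed.

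The individual devices are classical. Trapping a maximizer in a small ball around its linear approximation is the idea of Hjort and Pollard [1993, Lemma 2]. Testing the sign of the gradient on a sphere appears in Portnoy [1984]. Interpolating between two Taylor bounds is familiar from proofs of the central limit theorem.

## Softmax Regression

The full data are $\mathcal D_N=\{x_i,y_i\}_{i=1}^N$, where $x_i\in\mathbb R^d$ and $y_i\in\{0,1\}^{K+1}$ indicates one of the categories $0,\dots,K$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

- The softmax map on $\mathbb R^{K+1}$ is $\sigma_k(a)=e^{a_k}/\sum_{l=0}^Ke^{a_l}$. Its Jacobian
$$\phi(a)=\operatorname{diag}\{\sigma(a)\}-\sigma(a)\sigma(a)^{\mathrm T}$$
satisfies $0\preceq\phi(a)\preceq I$ and $\phi(a)\mathbf 1=0$.
- Under the baseline constraint $\beta_0=0$, the parameter is $\beta=(\beta_1^{\mathrm T},\dots,\beta_K^{\mathrm T})^{\mathrm T}\in\mathbb R^{Kd}$. Define the matrix $X_i$ by $X_i\beta=(0,x_i^{\mathrm T}\beta_1,\dots,x_i^{\mathrm T}\beta_K)^{\mathrm T}$. Then $\|X_i\|=\|x_i\|$, and the mean response is $p_i(\beta)=\sigma(X_i\beta)$.
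- The log-likelihood term $\ell_i(\beta)=\sum_k y_{i,k}\log p_{i,k}(\beta)$ is concave, with gradient $X_i^{\mathrm T}\{y_i-p_i(\beta)\}$.
- At the full data maximum likelihood estimator $\hat\beta_{\rm full}$, put $p_i=p_i(\hat\beta_{\rm full})$, $\phi_i=\phi(X_i\hat\beta_{\rm full})$, $s_i=y_i-p_i$, and
$$g_i=X_i^{\mathrm T}s_i=s_i^\circ\otimes x_i,\qquad B_i=\phi_iX_i,\qquad A_i=X_i^{\mathrm T}B_i=\phi_i^\circ\otimes x_ix_i^{\mathrm T}.$$
Here $\circ$ deletes category $0$. The likelihood equation is $\sum_i g_i=0$.

**Lemma 1.** *There is a constant $C$, depending only on $K$, such that*
$$\|\sigma(a+b)-\sigma(a)-\phi(a)b\|\le C\|b\|^{3/2}\qquad\text{for all }a,b\in\mathbb R^{K+1}.$$

*Proof.* The first and second partial derivatives of $\sigma$ are polynomials in $\sigma_0,\dots,\sigma_K\in[0,1]$, so they are bounded. The left side is therefore at most $C\|b\|$ and also at most $C\|b\|^2$. Take the geometric mean. ∎

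With $b=X_iu/\sqrt n$, the lemma gives, for every $u\in\mathbb R^{Kd}$,
$$\sqrt n\,\{p_i(\hat\beta_{\rm full}+u/\sqrt n)-p_i\}=B_iu+r_i(u),\qquad \|r_i(u)\|\le Cn^{-1/4}\|x_i\|^{3/2}\|u\|^{3/2}.\tag{1}$$

## Subsampling under the Baseline Constraint

Draw indices $i_1,\dots,i_n$ independently with probabilities $\{\pi_i\}_{i=1}^N$, which may depend on $\mathcal D_N$. Let $w_i=1/(N\pi_i)$. We allow $\pi_i=0$ only when $x_i=0$, and then set $w_i=0$.

- Write full data and subsample averages as
$$\langle f_i\rangle=\frac1N\sum_{i=1}^Nf_i,\qquad \langle f_i\rangle^*=\frac1n\sum_{j=1}^nw_{i_j}f_{i_j}.$$
Given $\mathcal D_N$, the second is unbiased for the first, provided $f_i=0$ whenever $x_i=0$.
- The subsample estimator $\hat\beta_{\rm sub}$ is a maximizer of $\langle\ell_i(\beta)\rangle^*$. It may be defined arbitrarily when no maximizer exists. Put $\hat u=\sqrt n(\hat\beta_{\rm sub}-\hat\beta_{\rm full})$.
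- The matrices of the source are
$$M_N^\circ=\langle A_i\rangle,\quad D_N^\circ=\langle w_ig_ig_i^{\mathrm T}\rangle,\quad V_N=M_N^{\circ-1}D_N^\circ M_N^{\circ-1},\quad \Omega_N=\langle B_i^{\mathrm T}B_i\rangle.$$
- The notation $U\overset a\sim U'$ means that $\mathbb E\{f(U)\mid\mathcal D_N\}-\mathbb E\{f(U')\mid\mathcal D_N\}\to0$ in probability for every bounded continuous $f$. Limits are taken as $N,n\to\infty$, with no restriction on $n/N$.

**Assumption 1.** $M_N^\circ$ converges in probability to a positive definite matrix, and $\langle\|x_i\|^3\rangle=O_P(1)$.

**Assumption 2.** For some $\delta>0$, $\sum_i\pi_i\|w_ig_i\|^{2+\delta}=O_P(1)$.

The source takes its hypotheses from Yao and Wang [2019] without restating them. We read them as the softmax version of Assumptions 1–3 of Wang et al. [2018]; compare Lin et al. [2023, Section 3.1]. They consist of Assumption 1, bounds on sums $N^{-2}\sum_i\pi_i^{-1}\|x_i\|^k$ with $k$ up to $4$, and
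$$N^{-(2+\delta)}\sum_i\pi_i^{-1-\delta}\|x_i\|^{2+\delta}=O_P(1).$$
The last condition implies Assumption 2, because $\|g_i\|\le\sqrt2\|x_i\|$. The bounds involving $k$ are not needed here.

**Reduction to fixed data.** For a large constant $c$, the bounds
$$M_N^\circ\succeq c^{-1}I,\qquad\langle\|x_i\|^3\rangle\le c,\qquad\sum_i\pi_i\|w_ig_i\|^{2+\delta}\le c\tag{2}$$
hold with probability as close to one as desired, for all large $N$. It is therefore enough to prove each convergence uniformly over datasets and probabilities satisfying (2). Equivalently, it is enough to prove it along every deterministic sequence of them with $n\to\infty$.

Along such a sequence, $M_N^\circ$, $D_N^\circ$ and $\Omega_N$ are bounded. By the subsequence criterion for convergence, we may assume that they converge, and then $V_N$ converges too. Denote the limits by a subscript $\infty$. The limit arguments below take place in this setting, where only the subsample is random.

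We use Lyapunov's central limit theorem in the following form [van der Vaart, 1998, a case of Proposition 2.27]. Suppose that, for each $n$, the vectors $\xi_{n1},\dots,\xi_{nn}$ are i.i.d. with mean zero, that $\sup_n\mathbb E\|\xi_{n1}\|^{2+\delta}<\infty$, and that $\operatorname{Cov}(\xi_{n1})\to\Sigma$, possibly singular. Then $n^{-1/2}\sum_j\xi_{nj}\rightsquigarrow\mathbb N(0,\Sigma)$.

We first prove the normal approximation that the source quotes from Yao and Wang [2019].

**Proposition 1.** *Under Assumptions 1 and 2, the subsample maximizer exists with probability tending to one, and $\hat u\overset a\sim\mathbb N(0,V_N)$.*

*Proof.* **Step 1: two sample means.** Let $Z=\sqrt n\langle g_i\rangle^*$ and $H=\langle A_i\rangle^*$. Since $\langle g_i\rangle=0$, the central limit theorem gives $Z\rightsquigarrow\mathbb N(0,D_\infty^\circ)$.

We have $p(1-p)\le|y-p|$ for $p\in[0,1]$ and $y\in\{0,1\}$. Hence
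$$\|A_i\|_F\le\operatorname{tr}A_i=\|x_i\|^2\sum_{k=1}^Kp_{i,k}(1-p_{i,k})\le\min\{\|x_i\|^2,\ \sqrt K\,\|x_i\|\|g_i\|\}.\tag{3}$$
In $H-M_N^\circ$, bound the part with $\|x_i\|\le n^{1/4}$ by its standard deviation, and the rest by the triangle inequality. By (2) and (3),
$$\mathbb E\|H-M_N^\circ\|_F\le n^{1/4}\Big(\frac{K\operatorname{tr}D_N^\circ}{n}\Big)^{1/2}+\frac{2c}{n^{1/4}}\longrightarrow0.$$

**Step 2: locating the maximizer.** The function $L(u)=n\langle\ell_i(\hat\beta_{\rm full}+u/\sqrt n)\rangle^*$ is concave. By (1),
$$\nabla L(u)=Z-Hu-\langle X_i^{\mathrm T}r_i(u)\rangle^*=Z-M_N^\circ u+e(u),$$
where
$$\|e(u)\|\le\|H-M_N^\circ\|\,\|u\|+Cn^{-1/4}\|u\|^{3/2}\langle\|x_i\|^{5/2}\rangle^*.$$
The last average has mean at most $c^{5/6}$, and $u_0=M_N^{\circ-1}Z$ is $O_P(1)$. Thus
$$\eta=\sup_{\|v\|\le1}\|e(u_0+v)\|=o_P(1).$$

Fix $\varepsilon\in(0,1]$. On the event $\eta<\varepsilon/c$, every $v$ with $\|v\|=\varepsilon$ satisfies
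$$v^{\mathrm T}\nabla L(u_0+v)=-v^{\mathrm T}M_N^\circ v+v^{\mathrm T}e(u_0+v)\le-\varepsilon^2/c+\varepsilon\eta<0.$$
By concavity, $L$ then decreases strictly along every ray from $u_0$ beyond distance $\varepsilon$. So $L$ attains its maximum, and every maximizer lies within $\varepsilon$ of $u_0$. The event has probability tending to one, so
$$\hat u=M_N^{\circ-1}Z+o_P(1)\rightsquigarrow\mathbb N(0,V_\infty).\tag{4}$$
The law $\mathbb N(0,V_N)$ has the same limit. ∎

## Subsampling under the Summation Constraint

This section is linear algebra and is not needed for the main theorem.

- The summation constraint restricts the parameter to $S=\{\beta\in\mathbb R^{(K+1)d}:\sum_{k=0}^K\beta_k=0\}$.
- Let $G:\mathbb R^{Kd}\to\mathbb R^{(K+1)d}$ insert the block $\beta_0=0$ and then project orthogonally onto $S$. This is the matrix $\mathbf G$ of the source. It is a bijection onto $S$ and preserves all mean responses, so $\hat\beta^{\rm s}_{\rm full}=G\hat\beta_{\rm full}$ and $\hat\beta^{\rm s}_{\rm sub}=G\hat\beta_{\rm sub}$.
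- Put $M_N=\langle\phi_i\otimes x_ix_i^{\mathrm T}\rangle$ and $D_N=\langle w_i\,s_is_i^{\mathrm T}\otimes x_ix_i^{\mathrm T}\rangle$.

**Theorem 1** (Theorem 1 of the source). *Under Assumptions 1 and 2,*
$$\sqrt n(\hat\beta^{\rm s}_{\rm sub}-\hat\beta^{\rm s}_{\rm full})\overset a\sim\mathbb N(0,\ M_N^+D_NM_N^+),$$
*where $M_N^+$ is the Moore–Penrose inverse.*

*Proof.* Since $\phi_i\mathbf 1=0$ and $s_i^{\mathrm T}\mathbf 1=0$, the symmetric matrices $M_N$ and $D_N$ vanish on $S^\perp=\{\mathbf 1\otimes b:b\in\mathbb R^d\}$. The projection in $G$ therefore leaves them unchanged, so $G^{\mathrm T}M_NG=M_N^\circ$ and $G^{\mathrm T}D_NG=D_N^\circ$.

The symmetric matrix $Q=GM_N^{\circ-1}G^{\mathrm T}$ also vanishes on $S^\perp$. It inverts $M_N$ on $S$, because $QM_NG=G$. Hence $Q=M_N^+$ and $GV_NG^{\mathrm T}=M_N^+D_NM_N^+$. Now apply the fixed linear map $G$ in Proposition 1. ∎

## Prediction Error and Constraint Independent Subsampling Probabilities

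The scaled mean squared prediction error is
$$T=\frac nN\sum_{i=1}^N\big\|p_i(\hat\beta_{\rm sub})-p_i(\hat\beta_{\rm full})\big\|^2.$$
It depends only on mean responses, so it has the same value under either constraint.

**Theorem 2** (Theorem 2 of the source). *Under Assumptions 1 and 2,*
$$T\overset a\sim z^{\mathrm T}V_N^{1/2}\Omega_NV_N^{1/2}z,$$
*where $z\sim\mathbb N(0,I)$ is independent of the data.*

*Proof.* By (1), $T=\langle\|B_i\hat u+r_i(\hat u)\|^2\rangle$. The triangle inequality for the norm $\langle\|\cdot\|^2\rangle^{1/2}$ gives
$$\big|T^{1/2}-(\hat u^{\mathrm T}\Omega_N\hat u)^{1/2}\big|\le\langle\|r_i(\hat u)\|^2\rangle^{1/2}\le Cn^{-1/4}\langle\|x_i\|^3\rangle^{1/2}\|\hat u\|^{3/2}.$$
By (2) and (4), the right side is $o_P(1)$, and $T\rightsquigarrow z^{\mathrm T}V_\infty^{1/2}\Omega_\infty V_\infty^{1/2}z$. The quadratic form in the statement has the same limit, since the matrix square root is continuous. ∎

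This completes the proof of the main theorem. What follows are consequences.

**Remark.** The two conditional distribution functions in Theorem 2 also differ by $o_P(1)$ uniformly. To see this, apply the Cauchy–Schwarz inequality to $M_N^\circ v=\langle X_i^{\mathrm T}B_iv\rangle$:
$$\|M_N^\circ v\|^2\le\langle\|x_i\|^2\rangle\,v^{\mathrm T}\Omega_Nv.\tag{5}$$
So $\Omega_\infty\succ0$. The geometric mean of the two bounds in (3), followed by Cauchy–Schwarz, gives
$$(\operatorname{tr}M_N^\circ)^2\le\sqrt K\,\langle\|x_i\|^3\rangle\langle\|g_i\|\rangle\le c\,(K\operatorname{tr}D_N^\circ)^{1/2}.$$
So $V_\infty\ne0$. The common limit is thus a nonzero, nonnegative combination of independent $\chi_1^2$ variables. Its distribution function is continuous, and weak convergence to such a law implies uniform convergence of distribution functions [van der Vaart, 1998, Lemma 2.11].

The quadratic form in Theorem 2 has conditional mean $\operatorname{tr}(V_N\Omega_N)$. Parts (a) and (b) below are due to the source. Part (c) shows that Theorem 2 applies at the optimum.

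**Corollary 1.** *Suppose $M_N^\circ\succ0$. Let $\Gamma=\Omega_N^{1/2}M_N^{\circ-1}$ and*
$$\pi_i^{\rm P}=\frac{\|\Gamma g_i\|}{\sum_{j=1}^N\|\Gamma g_j\|}.$$

*(a) These probabilities minimize $\operatorname{tr}(V_N\Omega_N)$.*

*(b) They are unchanged by any invertible linear reparametrization $\beta=R\theta$, such as passing to free coordinates for the summation constraint.*

*(c) Under Assumption 1 they satisfy Assumption 2. Theorems 1 and 2 therefore hold for $\pi^{\rm P}$ under Assumption 1 alone.*

*Proof.* By (5), $\Gamma$ is invertible and $\|\Gamma^{-1}\|^2\le\langle\|x_i\|^2\rangle$. Since $s_i^\circ\ne0$, we have $\pi_i^{\rm P}=0$ only when $x_i=0$.

(a) By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(V_N\Omega_N)=\sum_i\pi_i\|w_i\Gamma g_i\|^2\ge\langle\|\Gamma g_i\|\rangle^2,$$
with equality at $\pi^{\rm P}$.

(b) By the chain rule, $g_i$, $M_N^\circ$ and $\Omega_N$ become $R^{\mathrm T}g_i$, $R^{\mathrm T}M_N^\circ R$ and $R^{\mathrm T}\Omega_NR$. The matrix $R$ cancels in $\|\Gamma g_i\|^2=g_i^{\mathrm T}M_N^{\circ-1}\Omega_NM_N^{\circ-1}g_i$.

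(c) Assumption 1 gives $\|\Gamma\|\le\langle\|x_i\|^2\rangle^{1/2}\|M_N^{\circ-1}\|=O_P(1)$. Under $\pi^{\rm P}$,
$$\max_j\|w_jg_j\|\le\|\Gamma^{-1}\|\,\langle\|\Gamma g_i\|\rangle\le\sqrt2\,\|\Gamma^{-1}\|\,\|\Gamma\|\,\langle\|x_i\|\rangle=O_P(1).$$
So Assumption 2 holds for every $\delta>0$. ∎

Like the two theorems of the source, these results concern a single subsample drawn with replacement. The pooled two-stage estimator that the source uses in practice is not analyzed here.

## References

Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Research report, 1993. arXiv:1107.3806.

Yong Lin, Chen Liu, Chenlu Ye, Qing Lian, Yuan Yao, and Tong Zhang. Optimal sample selection through uncertainty estimation and its application in deep learning, 2023. arXiv:2309.02476.

Stephen Portnoy. Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *The Annals of Statistics*, 12(4):1298–1309, 1984.

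Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

HaiYing Wang, Rong Zhu, and Ping Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113(522):829–844, 2018. arXiv:1702.01166.

Jing Wang, Jiahui Zou, and HaiYing Wang. Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling, 2022. arXiv:2205.08588.

Yaqiong Yao and HaiYing Wang. Optimal subsampling for softmax regression. *Statistical Papers*, 60(2):585–599, 2019.

Yaqiong Yao, Jiahui Zou, and HaiYing Wang. Model constraints independent optimal subsampling probabilities for softmax regression. Poster. An article with the same title appeared in *Journal of Statistical Planning and Inference*, 2023; statements and theorem numbers here follow the poster.
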